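\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\conv}{conv}
\newcommand{\eps}{\epsilon}

\title{Curvature pinching and the complexity of point-to-set\\
variational inequalities on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how curvature affects the number of field evaluations needed to solve a point-to-set variational inequality on a Hadamard manifold. We assume that the field has norm at most $G$ and has a Minty solution within distance $R$ of the starting point; monotonicity and lower semicontinuity are not required. If the sectional curvature lies in $[-b^2,-a^2]$, a deterministic extragradient-type algorithm finds a $(\delta,\eps)$-solution in the sense of Goldstein with
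\[
O\left(\frac{1+bR}{(1+aR)^2}\,\Big(\frac{GR}{\delta\eps}\Big)^2\right)
\]
evaluations, provided that $b\delta\le \eps/G$ and that $\eps/G$ and $\delta/R$ are below absolute constants. In the same range we prove a matching lower bound for all randomized algorithms, on an explicit manifold of large dimension with these curvature bounds. Thus, for this class of problems, constant negative curvature makes the problem easier than in Euclidean space, whereas variable curvature can make it harder than every constant curvature in the same interval.\\

\noindent{\bf Keywords:} Variational inequality; Hadamard manifolds; point-to-set vector field; Minty solution; oracle complexity; pinching.
\end{abstract}

\section{Introduction}

Variational inequalities give a common form to optimality conditions, saddle point problems and equilibria. When the unknown is a covariance matrix or a point of a hyperbolic embedding, the natural domain is a Hadamard manifold, and when the data are nonsmooth the vector field is point-to-set. Curvature then enters the analysis of explicit methods, and one would like to know how much of its effect belongs to the problem and how much to the analysis.

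The problem was formulated on Hadamard manifolds by N\'emeth \cite{Nemeth}, and for multivalued fields by Li and Yao \cite{LiYao}. Methods that project onto a separating half-space were studied in \cite{FPN,TangHuang,FangChen}. Batista, Bento and Ferreira \cite{BBF}, following Iusem and Lucambio P\'erez \cite{IP}, proposed such a method for maximal monotone point-to-set fields. Their analysis rests on lower semicontinuity of the $\eps$-enlargement and on the hypothesis that all the half-spaces $\{x:\langle v,\exp_y^{-1}x\rangle\le0\}$ are convex, and it gives no rate. The convexity hypothesis makes every hypersurface $\exp_y(v^\perp)$ totally geodesic. In dimension at least three it therefore forces constant curvature, by Cartan's axiom of planes \cite{Cartan}; see also \cite{KLLN}. Rates in variable curvature are known for Lipschitz monotone fields \cite{Hu}.

The aim here is to remove these hypotheses and to find the exact price of leaving constant curvature. Of monotonicity we keep only the consequence on which the Fej\'er argument of \cite{BBF} rests: the existence of a Minty solution. Accuracy is measured by averaging the field over a ball of radius $\delta$ (Definition~\ref{def:sol}). For curvature in $[-b^2,-a^2]$, fields bounded by $G$, and initial distance at most $R$, Theorems~\ref{th:upper} and \ref{th:lower} show that the worst-case number of evaluations, over all such manifolds of all dimensions, is within absolute constant factors of
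\begin{equation}\label{eq:main}
\frac{1+bR}{(1+aR)^2}\,\Big(\frac{GR}{\delta\eps}\Big)^2 ,
\end{equation}
whenever $b\delta\le\eps/G$ and $\eps/G$, $\delta/R$ are small. The main point is the first factor, in which the two curvature bounds act in opposite directions. In large dimension it has the following order (Corollary~\ref{cor:examples}).
\begin{center}
\begin{tabular}{lc}
Manifold & Factor\\ \hline
real or complex hyperbolic space & $(1+R)^{-1}$\\
Euclidean space & $1$\\
product of two hyperbolic spaces; positive definite matrices & $1+R$
\end{tabular}
\end{center}
So convexity of half-spaces is not needed for convergence, but no algorithm can carry the complexity of constant curvature over to general Hadamard manifolds.

The closest complexity results concern Lipschitz geodesically convex minimization. There the subgradient method loses a factor $1+bR$ \cite{ZhangSra}. After the lower bounds of \cite{HM,CB}, Criscitiello \cite{Cris} and Wu et al.\ \cite{Wu} proved that this loss is necessary for deterministic algorithms, already in constant curvature. We know of no earlier tight bound that depends on both ends of the curvature interval. In $\mathbb R^n$, Konnov \cite{Konnov} solves multivalued problems with a Minty solution by aggregating values at nearby points. Complexity bounds under the Minty condition are known for weakly monotone operators \cite{LRLY}, for Lipschitz operators \cite{AFSZ}, and with a resolvent oracle \cite{SFJ}. The accuracy criterion comes from Goldstein \cite{Goldstein}. For general Lipschitz functions it cannot be met deterministically in a dimension-free number of steps \cite{JKLSZ}. Other borrowed ideas are credited where they are used.

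Section~\ref{sec:not} fixes notation. Section~\ref{sec:enl} introduces the local enlargement and approximate solutions. Section~\ref{sec:alg} presents the algorithm and its complexity, and Section~\ref{sec:low} proves the matching lower bound. Section~\ref{sec:con} contains the conclusions.

\subsection{Notation and terminology}\label{sec:not}

All manifolds are finite dimensional; see \cite{Sakai} for background. Let $M$ be a Hadamard manifold with metric $g=\langle\,,\rangle$ and distance $d$. Closed balls are written $B(p,s)$, and $P_{qp}$ is parallel transport from $q$ to $p$ along the geodesic. The projection $\Pi_\Omega$ onto a closed convex set $\Omega$ is nonexpansive, and so is each map $\exp_p^{-1}$. Balls and metric neighbourhoods of convex sets are convex.

Fix $0\le a\le b$. For $c,s\ge0$ put
\[
\zeta_c(s):=cs\coth(cs),\qquad L_c(s):=c^{-2}\log\cosh(cs),\qquad \kappa(s):=\zeta_b(s)/\zeta_a(s).
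\]
Such expressions are extended by continuity, so $\zeta_0=1$ and $L_0(s)=s^2/2$. The function $\zeta_c(s)$ is nondecreasing, $\zeta_c(s)/s$ is nonincreasing, and $\max\{1,cs\}\le\zeta_c(s)\le1+cs$. Since $L_c'(s)=s/\zeta_c(s)$ is increasing and concave, $L_c$ is convex and
\begin{equation}\label{eq:L}
\frac{s^2}{2\zeta_c(s)}\le L_c(s)\le\min\Big\{\frac{s^2}{\zeta_c(s)},\frac{s^2}{2}\Big\}.
\end{equation}
Moreover, $s\zeta_c'(s)/\zeta_c(s)=1-2cs/\sinh(2cs)$ increases with $c$. Hence $\kappa$ is nondecreasing, and
\begin{equation}\label{eq:kappa}
\lambda\kappa(s)\le\kappa(\lambda s)\le\kappa(s),\qquad 0\le\lambda\le1 .
\end{equation}
We write
\[
\Gamma:=\frac{\zeta_b(R)}{\zeta_a(R)^2}\Big(\frac{GR}{\delta\eps}\Big)^2,
\]
which agrees with \eqref{eq:main} up to a factor of four.

\begin{lemma}\label{lem:hess}
Let the sectional curvature lie in $[-b^2,-a^2]$ on a convex set $U$. Let $z\in U$, $d_z:=d(\cdot,z)$ and $\psi(s):=(\cosh(as)-1)/a^2$. Then, on $U$,
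\[
0\le\Hess(d_z^2/2)\le(1+bd_z)\,g,\qquad
\cosh(ad_z)\,g\le\Hess(\psi\circ d_z)\le\kappa(d_z)\cosh(ad_z)\,g.
\]
Furthermore, for $p,q\in U$,
\begin{equation}\label{eq:log}
\|P_{qp}\exp_q^{-1}z-\exp_p^{-1}z\|\le\big(1+bd(p,z)+bd(p,q)\big)\,d(p,q).
\end{equation}
\end{lemma}
\begin{proof}
By Hessian comparison, $\Hess d_z$ vanishes in the radial direction, and its other eigenvalues lie in $[a\coth(ad_z),\,b\coth(bd_z)]$. The chain rule gives the first two estimates. Since $\grad(d_z^2/2)(p)=-\exp_p^{-1}z$, integrating the first one from $q$ to $p$ gives \eqref{eq:log}.
\end{proof}

Let $\Omega\subset M$ be closed and convex, and let $X$ assign to each $p\in\Omega$ a nonempty set $X(p)\subset T_pM$. The problem $\mathrm{VIP}(X,\Omega)$ asks for $p\in\Omega$ and $u\in X(p)$ such that $\langle u,\exp_p^{-1}z\rangle\ge0$ for all $z\in\Omega$. A point $p^*\in\Omega$ is a \emph{Minty solution} if
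\begin{equation}\label{eq:minty}
\langle v,\exp_q^{-1}p^*\rangle\le0,\qquad q\in\Omega,\quad v\in X(q).
\end{equation}
The field is \emph{monotone} if $\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\le0$ whenever $u\in X(p)$ and $v\in X(q)$. For monotone, and more generally pseudomonotone, fields every solution is a Minty solution.

\section{The local enlargement of a vector field}\label{sec:enl}

The $\eps$-enlargement of \cite{BBF} is defined through the monotonicity inequality. We use instead an enlargement that makes sense for every field and whose elements are obtained from finitely many evaluations. Throughout this section all values of $X$ have norm at most $G$.

\begin{definition}\label{def:sol}
For $\delta>0$, the \emph{local enlargement} of $X$ is
\[
X_\delta(p):=\conv\{P_{qp}v:\ q\in\Omega\cap B(p,\delta),\ v\in X(q)\}.
\]
A point $p\in\Omega$ is a \emph{$(\delta,\eps)$-solution} of $\mathrm{VIP}(X,\Omega)$ if some $u\in X_\delta(p)$ satisfies
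\begin{equation}\label{eq:sol}
\langle u,\exp_p^{-1}z\rangle\ge-\eps\,d(p,z)-G\delta,\qquad z\in\Omega.
\end{equation}
\end{definition}

The first item below identifies this with Goldstein's criterion. The third relates it to the gap function of \cite{BBF}.

\begin{proposition}\label{pr:sol}
The following statements hold.
\begin{itemize}
\item[i)] If $\Omega=M$, then \eqref{eq:sol} is equivalent to $\|u\|\le\eps$.
\item[ii)] Let $X$ have closed graph and convex values. If $p^j$ is a $(\delta_j,\eps_j)$-solution and $\delta_j,\eps_j\to0$, then every cluster point of $\{p^j\}$ solves $\mathrm{VIP}(X,\Omega)$.
\item[iii)] Let $X$ be monotone, let the curvature be at least $-b^2$ on $\Omega$, and let $b\delta\le\eps/G\le1$. Then every $(\delta,\eps)$-solution $p$ satisfies $\langle w,\exp_z^{-1}p\rangle\le2\eps\,d(p,z)+4G\delta$ for all $z\in\Omega$ and $w\in X(z)$.
\end{itemize}
\end{proposition}
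\begin{proof}
For (i), take $z=\exp_p(-tu)$ and let $t\to\infty$; the converse is immediate.

For (ii), Carath\'eodory's theorem writes the vector $u^j$ in \eqref{eq:sol} as a convex combination of $\dim M+1$ transported values. Pass to a subsequence along which $p^j\to\bar p$ and the weights and values converge. Then $u^j$ converges to an element of $X(\bar p)$, and we may pass to the limit in \eqref{eq:sol}.

For (iii), let $q\in\Omega\cap B(p,\delta)$ and $v\in X(q)$. Nonexpansiveness of $\exp_z^{-1}$, monotonicity and \eqref{eq:log} give
\[
\langle w,\exp_z^{-1}p\rangle\le G\delta-\langle v,\exp_q^{-1}z\rangle\le 3G\delta+\eps\,d(p,z)-\langle P_{qp}v,\exp_p^{-1}z\rangle .
\]
Now average and use \eqref{eq:sol}.
\end{proof}

\section{A tethered extragradient-type algorithm}\label{sec:alg}

We work under three assumptions.
\begin{itemize}
\item[{\bf A1.}] $\Omega$ is closed and convex, and the sectional curvature lies in $[-b^2,-a^2]$ at all points within distance $\delta$ of $\Omega$.
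\item[{\bf A2.}] $X(q)\ne\varnothing$ and $\|v\|\le G$ for all $q\in\Omega$ and $v\in X(q)$.
\item[{\bf A3.}] There is a Minty solution within distance $R$ of a given point $p^0\in\Omega$.
\end{itemize}
We also assume in this section that
\begin{equation}\label{eq:range}
\delta\le R,\qquad b\delta\le\eps/G\le1 .
\end{equation}
The algorithm keeps a main point $p^k$ and a trial point $y^k$, joined by a tether of length $r$. The field is evaluated only at the trial point. The main point moves only when the tether is taut. The iterations are grouped into \emph{cycles}.

\medskip\hrule\smallskip
\noindent{\bf Tethered algorithm}
\smallskip\hrule\smallskip
\noindent The constants are
\[
r:=\delta/8,\qquad m:=\lceil144\,\kappa(R+\delta)\,G^2/\eps^2\rceil,\qquad\alpha:=\delta/(\eps m).
\]
{\bf 1.} {\sc Initialization:} $y^0:=p^0$ and $k:=k_0:=0$. The index $k_0$ marks the start of the current cycle.\\
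{\bf 2.} {\sc Iterative step:}
\begin{itemize}
\item[(a)] \emph{Selection of $v^k$:} take any $v^k\in X(y^k)$ and set $w^k:=\Pi_\Omega(\exp_{y^k}(-\alpha v^k))$.
\item[(b)] \emph{Definition of $y^{k+1}$ and $p^{k+1}$:} set $\lambda_k:=\frac12\max\{d(w^k,p^k)-r,0\}$. Let $y^{k+1}$ and $p^{k+1}$ be the points of the segment $[w^k,p^k]$ at distance $\lambda_k$ from $w^k$ and from $p^k$, respectively.
\item[(c)] \emph{Stopping criterion:} if $\lambda_{k_0}+\dots+\lambda_k>r$, the cycle \emph{fails}; set $k_0:=k+1$. Otherwise, if $k+1-k_0=m$, stop and return $p^{k_0}$.
\end{itemize}
Unless the algorithm has stopped, set $k\leftarrow k+1$ and repeat the iterative step.
\smallskip\hrule\medskip

\begin{remark}
A symmetric attraction between two iterates appears in elastic averaging \cite{ZCL}. Certifying Goldstein stationarity by averaging over a window of short steps appears in \cite{CMO}.
\end{remark}

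Put $h:=\alpha G$. The choice of the constants gives
\begin{equation}\label{eq:const}
h\le r,\qquad mh=8rG/\eps,\qquad\kappa(R+\delta)\,mh^2\le4r^2/9 .
\end{equation}
All the points $y^k,p^k,w^k$ lie in $\Omega$, with $d(y^k,p^k)\le r$ and $d(w^k,y^k)\le h$. Consider a cycle and write $\bar p:=p^{k_0}$. At each of its iterations $d(p^k,\bar p)\le r$ and $d(y^k,\bar p)\le2r$. Hence the geodesic segments used in steps (a) and (b) lie in $B(\bar p,3r)$.

\begin{lemma}\label{lem:stop}
If the algorithm stops, it returns a $(\delta,\eps)$-solution.
\end{lemma}
\begin{proof}
Consider the last cycle. Fix $z\in\Omega$, and put $D:=d(\bar p,z)$, $\varphi:=d_z^2/2$ and $H:=1+b(D+3r)$. On $B(\bar p,3r)$ we have $\|\grad\varphi\|\le D+3r$ and $\Hess\varphi\le Hg$. The projection does not increase $\varphi$, so
\[
\varphi(y^{k+1})\le\varphi(y^k)+\alpha\langle v^k,\exp_{y^k}^{-1}z\rangle+h^2H/2+\lambda_k(D+3r).
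\]
Sum over the $m$ iterations of the cycle. Since $\sum\lambda_k\le r$ and $d(y^{k_0},y^{k_0+m})\le3r$, we obtain
\[
\frac1m\sum_k\langle v^k,\exp_{y^k}^{-1}z\rangle\ge-\frac{4rG(D+3r)}{mh}-\frac{GhH}2=-\frac\eps2(D+3r)-\frac{GhH}2 .
\]
The vector $u:=\frac1m\sum_kP_{y^k\bar p}v^k$ belongs to $X_\delta(\bar p)$. By \eqref{eq:log}, replacing the left side by $\langle u,\exp_{\bar p}^{-1}z\rangle$ costs at most $2rGH$. Therefore, by \eqref{eq:range},
\[
\langle u,\exp_{\bar p}^{-1}z\rangle\ge-\frac\eps2(D+3r)-3rGH\ge-\frac78\eps D-\frac{45}{64}G\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $p^*$ be any Minty solution with $d(p^0,p^*)\le R$. At most $8L_a(R)/r^2$ cycles fail, and every cycle satisfies $d(\bar p,p^*)\le d(p^0,p^*)+r$.
\end{lemma}
\begin{proof}
Put $\Psi:=\psi\circ d_{p^*}$ and $\Phi_k:=\Psi(y^k)+\Psi(p^k)$. We argue by induction over the cycles, assuming $\Phi_{k_0}\le\Phi_0$. Then one of $y^{k_0},p^{k_0}$ is at least as close to $p^*$ as $p^0$ is. This gives the bound on $d(\bar p,p^*)$, and also $d_{p^*}\le R+\delta$ on $B(\bar p,3r)$. Let $C:=\cosh(ad(\bar p,p^*))$. Since $e^{3ar}\le e^{3/8}\le3/2$, Lemma~\ref{lem:hess} gives
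\[
\tfrac23C\,g\le\Hess\Psi\le\tfrac32\kappa(R+\delta)\,C\,g\qquad\text{on }B(\bar p,3r).
\]
By \eqref{eq:minty}, $\langle v^k,\grad\Psi(y^k)\rangle\ge0$. The projection does not increase $\Psi$, so
\[
\Psi(w^k)\le\Psi(y^k)+\tfrac34\kappa(R+\delta)Ch^2 .
\]
If $\lambda_k>0$, let $\phi$ be the restriction of $\Psi$ to $[w^k,p^k]$, parametrized by arc length on $[0,l]$, where $l=r+2\lambda_k$. Step (b) decreases the sum of the two values of $\Psi$ by
\[
\int_0^{\lambda_k}\big(\phi'(l-t)-\phi'(t)\big)\,dt\ge\tfrac23C\lambda_k(l-\lambda_k)\ge\tfrac23Cr\lambda_k .
\]
A failed cycle has at most $m$ iterations and $\sum\lambda_k>r$. By \eqref{eq:const}, it decreases $\Phi$ by at least $\frac23Cr^2-\frac13Cr^2=\frac13Cr^2$. This closes the induction.

To count the failed cycles, note that $1+a^2\Phi_{k_0}/2$ is the mean of $\cosh(ad_{p^*})$ at $y^{k_0}$ and at $\bar p$. It is therefore at most $e^{ar}C\le4C/3$, and $\Phi$ decreases by at least $(1+a^2\Phi_{k_0}/2)r^2/4$. Consequently $a^{-2}\log(1+a^2\Phi/2)$, which equals $\Phi/2$ when $a=0$, decreases by at least $r^2/8$ in each failed cycle. This quantity is nonnegative and initially at most $L_a(R)$.
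\end{proof}

\begin{theorem}\label{th:upper}
Under {\bf A1--A3} and \eqref{eq:range}, the tethered algorithm returns a $(\delta,\eps)$-solution after at most $2\cdot10^5\,\Gamma$ evaluations of $X$.
\end{theorem}
\begin{proof}
Put $S:=R^2/(\delta^2\zeta_a(R))$. Since $a\delta\le1$ and $\delta\le R$, we have $S\ge1/2$. By Lemma~\ref{lem:cycles} and \eqref{eq:L}, there are at most $1+512S\le514S$ cycles. By \eqref{eq:kappa}, each uses at most $m\le290\,\kappa(R)G^2/\eps^2$ evaluations. Finally, $S\kappa(R)G^2/\eps^2=\Gamma$, and Lemma~\ref{lem:stop} applies.
\end{proof}

Restarting gives convergence on an arbitrary Hadamard manifold.

\begin{corollary}\label{cor:conv}
Let $\Omega$ be closed and convex. Let $X$ have closed graph and nonempty convex values, be bounded on bounded sets, and satisfy {\bf A3}. Put $\Omega':=\Omega\cap B(p^0,3R)$, take $a=0$, and choose $b,G,\delta,\eps$ so that {\bf A1}, {\bf A2} and \eqref{eq:range} hold for $\Omega'$. Let $\bar p^{\,0}:=p^0$, and let $\bar p^{\,j+1}$ be the output on $\Omega'$ from the starting point $\bar p^{\,j}$, with radius $3R$ and accuracies $2^{-j}\delta$, $2^{-j}\eps$. Then $\{\bar p^{\,j}\}$ is bounded and its cluster points solve $\mathrm{VIP}(X,\Omega)$. If every solution is a Minty solution, the whole sequence converges.
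\end{corollary}
\begin{proof}
Let $p^*$ be as in {\bf A3}. By Lemma~\ref{lem:cycles} and induction, $d(\bar p^{\,j},p^*)\le R+\sum_i2^{-i}\delta/8\le5R/4$. A cluster point $q$ solves $\mathrm{VIP}(X,\Omega')$ by Proposition~\ref{pr:sol}. It lies in the interior of $B(p^0,3R)$, so by convexity of $\Omega$ it solves $\mathrm{VIP}(X,\Omega)$. Also $d(\bar p^{\,j},q)\le3R$ for all $j$. If $q$ is a Minty solution, Lemma~\ref{lem:cycles} gives $d(\bar p^{\,j+1},q)\le d(\bar p^{\,j},q)+2^{-j}\delta/8$, and hence $\bar p^{\,j}\to q$.
\end{proof}

A maximal monotone field defined on all of $M$ has the required regularity \cite{LLM}. So, once a bound $R$ is given, the corollary covers the problems of \cite{BBF} without the hypothesis on half-spaces.

\section{The lower complexity bound}\label{sec:low}

An \emph{algorithm} now means any randomized procedure that knows $M$, $\Omega$, $p^0$ and all the parameters, and may compute without restriction. It learns about $X$ only by choosing points $q\in\Omega$ and receiving $Y(q)$, where $Y$ is a fixed selection of $X$. Throughout this section,
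\begin{equation}\label{eq:range2}
\eps\le10^{-8}G,\qquad\delta\le R/100,\qquad b\delta\le\eps/G .
\end{equation}

The hard field has two components. In a strongly curved factor it points away from the Minty solution by a small angular margin, while revealing very little about it. That margin pays for an arbitrary small field in a second factor, and there we place a field whose approximate zeros cannot be found. The cost of the second component is governed by $a$, and the number of steps for which the first stays hidden is governed by $b$.

Let $F$ be a simply connected space form of curvature $-b^2$. Let $B$ be another space form, with origin $o$ and $\rho_B:=d_B(o,\cdot)$. A \emph{model} is the manifold $M=B\times F$ with metric $g_B+f^2g_F$, in one of two cases:
\begin{itemize}
\item[(I)] $B$ has curvature $-a^2$ and $f=\cosh(a\rho_B)$;
\item[(II)] $a=0$, $B$ has curvature $-b^2$ and $f=1$.
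\end{itemize}
Both projections are nonexpansive. For $e\in T_oB$, let $E_e$ be the field obtained by transporting $e$ along the geodesics of $B$ issuing from $o$, lifted horizontally to $M$.

\begin{lemma}\label{lem:model}
Every model is a Hadamard manifold with curvature in $[-b^2,-a^2]$. Model (I) has constant curvature if $a=b$. Moreover:
\begin{itemize}
\item[i)] if $p^*=(o,x^*)$ and $\rho_F:=d_F(x^*,\cdot)$, then $L_a(d_{p^*})=L_a(\rho_B)+L_a(\rho_F)$;
\item[ii)] $\|\nabla_vE_e\|\le b\|v\|\|e\|$ for every tangent vector $v$ of $M$.
\end{itemize}
\end{lemma}
\begin{proof}
A model is complete and simply connected. The curvature bounds and (i) are clear for the product (II). In case (I) we have $\Hess f=a^2fg_B$ and $\|\grad f\|^2=a^2(f^2-1)$. The curvature formula for warped products \cite[\S7]{BO} then gives, for an orthonormal pair $u,v$ with vertical parts $u_F,v_F$,
\[
K(u,v)=-a^2-(b^2-a^2)f^{-2}\|u_F\wedge v_F\|^2\in[-b^2,-a^2].
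\]
The product of a geodesic line through $o$ and a geodesic line through $x^*$ is totally geodesic, because $\grad f$ is tangent to the first line. Its metric $ds^2+\cosh^2(as)\,dt^2$ is that of the plane of curvature $-a^2$ in Fermi coordinates. Item (i) is Pythagoras' theorem in this plane.

For (ii), let $\|e\|=1$ and let $-c^2$ be the curvature of $B$. The radial derivative of $E_e$ vanishes. Let $v$ be a unit vector of $B$ orthogonal to the radial geodesic $\gamma$ at distance $s$ from $o$. Extend it to the Jacobi field $J$ vanishing at $o$, whose length at time $t$ is $\sinh(ct)/\sinh(cs)$. Along $\gamma$, the covariant derivative of $\nabla_JE_e$ is the curvature operator of the pair $(\gamma',J)$ applied to $E_e$, which has norm at most $c^2\|J\|$. Integration gives $\|\nabla_vE_e\|\le c\tanh(cs/2)\le b$. For vertical $v$, the derivative $\nabla_vE_e=(df(E_e)/f)\,v$ is vertical and has norm at most $a\|v\|$. The horizontal and vertical contributions are orthogonal, which proves (ii).
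\end{proof}

We now fix the parameters
\[
\eta:=10^{-4},\qquad\ell:=\frac{2\delta}\eta,\qquad\tau_0:=\frac{240\,\eps\ell}{G\kappa(R)},\qquad N:=\Big\lfloor\frac{L_b(R)}{L_b(\tau_0)}\Big\rfloor ,
\]
and define $\tau\ge\tau_0$ by $NL_b(\tau)=L_b(R)$. From \eqref{eq:range2} we get $b\tau_0\le1$ and $2a\ell\le1$. Since $\zeta_a(R)\le2R/\delta$, we also get $\Gamma\ge5\cdot10^{17}$. Now $R^2/(\zeta_b(R)\tau_0^2)=\Gamma/(4.8\cdot10^6)^2$, so \eqref{eq:L} yields
\begin{equation}\label{eq:N}
2\cdot10^4\le4\cdot10^{-14}\,\Gamma\le N\le2\cdot10^{-13}\,\Gamma .
\end{equation}
Again by \eqref{eq:L}, $L_b(R/10)\ge L_b(R)/200\ge L_b(\tau)$, so $\tau\le R/10$.

Take $\dim F=N$ and fix $x^0\in F$. The next lemma hides a point at the end of a chain of mutually orthogonal steps. It is a version with random signs of the nested right triangles of Criscitiello and Boumal \cite{CB}, which are also used in \cite{Cris,Wu}.

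\begin{lemma}\label{lem:chain}
To each $s\in\{\pm1\}^N$ one can associate a point $x^*(s)$ at distance $R$ from $x^0$, and smooth functions $\sigma_1,\dots,\sigma_N$ on $F$ with unit gradients, such that:
\begin{itemize}
\item[i)] $\sigma_j$ depends only on $s_1,\dots,s_j$, and for every $x$ and $s_1,\dots,s_{j-1}$, at least one choice of $s_j$ gives $\sigma_j(x)\ge\tau$;
\item[ii)] if $\sigma_j(x)\ge\tau$, then $d\rho_F(\grad\sigma_j)\ge L_b'(\tau)/L_b'(\rho_F)$ at $x$;
\item[iii)] if at most $N/2$ initial signs are fixed and the others are independent and uniform, then every $x\in F$ satisfies $d_F(x,x^*(s))<R/8$ with probability at most $e^{-N/16}$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose first that $b>0$, and rescale so that $b=1$. Use the hyperboloid model, with Lorentz form $[\,,]$ and orthonormal basis $e_0=x^0,e_1,\dots,e_N$. With $C:=\cosh\tau$ and $S:=\sinh\tau$, put
\[
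x^j:=Cx^{j-1}+Ss_je_j,\qquad n_j:=Sx^{j-1}+Cs_je_j,\qquad\sinh\sigma_j(x):=-[x,n_j],\qquad x^*:=x^N .
\]
Then $\cosh d_F(x^0,x^*)=C^N=\cosh R$. Each $n_j$ is a unit spacelike vector orthogonal to $x^*$, so $\sigma_j$ is the signed distance to a hyperplane through $x^*$. The two possible values of $\sinh\sigma_j(x)$ add up to $-2S[x,x^{j-1}]\ge2S$, which proves (i). Pairing the identity $x^*=\cosh(\rho_F)\,x-\sinh(\rho_F)\grad\rho_F(x)$ with $n_j$ gives $d\sigma_j(\grad\rho_F)=\tanh\sigma_j/\tanh\rho_F$, which proves (ii).

Let $s$ and $s'$ differ in $l$ positions, and put $\omega_j:=-[x^j(s),x^j(s')]$. Then $\omega_0=1$ and
\[
\omega_j-1=C^2(\omega_{j-1}-1)+S^2(1-s_js_j').
\]
Hence $\omega_N-1\ge2S^2\sum_{i=0}^{l-1}C^{2i}=2(C^{2l}-1)$. For $\Delta:=d_F(x^*(s),x^*(s'))$ this means $\cosh(\Delta/2)\ge C^l$. By convexity of $L_b$,
\begin{equation}\label{eq:ham}
L_b(\Delta/2)\ge l\,L_b(\tau)=(l/N)L_b(R)\ge L_b(lR/N).
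\end{equation}

If $b=0$, put $x^*:=x^0+\tau\sum s_je_j$ and $\sigma_j(x):=\tau-s_j\langle x-x^0,e_j\rangle$. Then (i), (ii) and \eqref{eq:ham} are immediate.

In both cases $\Delta\ge2lR/N$. So two sign vectors whose points lie in the same open ball of radius $R/8$ differ in fewer than $N/8$ positions. By Hoeffding's inequality, $n\ge N/2$ uniform signs differ from a given pattern in fewer than $N/8\le n/4$ positions with probability at most $e^{-n/8}$. This proves (iii).
\end{proof}

Let $j(x)$ be the least $j$ with $\sigma_j(x)\ge\tau$, and put $V(x):=\grad\sigma_{j(x)}(x)$. If there is no such index, put $j(x):=N$ and $V(x):=\grad\rho_F(x)$. We use $V$ only where $\rho_F\ge R/10\ge\tau$. There it is a unit vector satisfying
\begin{equation}\label{eq:margin}
L_b'(\rho_F)\,d\rho_F(V)\ge L_b'(\tau)\ge L_b'(\tau_0)\ge\tau_0/2 .
\end{equation}

For the second component we need a uniformly continuous map with no approximate fixed point. Such maps exist in infinite dimension \cite{LS}, and their finite-dimensional analogues underlie lower bounds for Brouwer's theorem \cite{HPV}. The explicit map below adapts the amplify-and-truncate examples from the theory of minimal displacement; see \cite{GK}.

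\begin{lemma}\label{lem:T}
There is a map $T$ from finitely supported sequences $\xi=(\xi_1,\xi_2,\dots)$ to unit vectors of $\ell^2$ such that:
\begin{itemize}
\item[i)] if $\xi_j=0$ for all $j>k$, then $T(\xi)_j=0$ for all $j>k+1$;
\item[ii)] $\|T(\xi)-\xi\|\ge1/3$;
\item[iii)] $\|T(\xi)-T(\xi')\|^2\le2\theta+\theta^2$, where $\theta:=6\|\xi-\xi'\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\xi_0:=1$ and $A_j:=3(|\xi_j|+|\xi_{j-1}|)$ for $j\ge1$. Let $J$ be the largest index with $\sum_{j\ge J}A_j^2\ge1$, and let $\mu:=(\sum_{j>J}A_j^2)^{1/2}<1$. Define $u=T(\xi)$ by
\[
u_j:=A_j\ \ (j>J),\qquad u_J:=\sqrt{1-\mu^2},\qquad u_j:=0\ \ (j<J).
\]
Then $\|u\|=1$, $0\le u_j\le A_j$ for all $j$, and (i) holds.

For $j>J$ we have $|u_j-\xi_j|\ge2u_j/3$, so $\|u-\xi\|\ge2\mu/3$. Also $\mu\ge A_{J+1}\ge3|\xi_J|$, so $\|u-\xi\|\ge\sqrt{1-\mu^2}-\mu/3$. The first bound proves (ii) when $\mu\ge1/2$, and the second when $\mu\le1/2$.

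For (iii), note that $\|A-A'\|\le\theta$, and suppose $J\ge J'$. If $J>J'$, then $\langle u,u'\rangle=\langle u,A'\rangle\ge\langle u,A\rangle-\theta\ge1-\theta$, so $\|u-u'\|^2\le2\theta$. If $J=J'$, the coordinates above $J$ contribute at most $\theta^2$, and $(u_J-u_J')^2\le|\mu^2-\mu'^2|\le2\theta$.
\end{proof}

Take $\dim B=10^9N^3$, and split an orthonormal basis of $T_oB$ into $N$ blocks of size $10^9N^2$. Choose one vector $g_j$ from the $j$-th block, for each $j$. For $t\in T_oB$ write $t_j:=\langle t,g_j\rangle$. Let $k(t)$ be the largest $j$ with $|t_j|>\eta/\sqrt N$, or $0$ if there is none. The sequence $\xi(t):=(t_1,\dots,t_{k(t)},0,\dots)$ is within distance $\eta$ of $(t_1,\dots,t_N,0,\dots)$. Put
\[
Z(t):=t-\sum_{j=1}^NT(\xi(t))_j\,g_j\quad\text{if }\|t\|\le2,\qquad Z(t):=t/\|t\|\quad\text{if }\|t\|>2 .
\]
At $y=(\beta,x)\in M$ let $t=t(y):=\ell^{-1}\exp_o^{-1}\beta$, and define
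\[
Y(y):=\begin{cases}
12\eps E_{Z(t)}&\text{if }\|t\|>2,\\[2pt]
12\eps E_{Z(t)}+\dfrac G{2f}\,V(x)&\text{if }\|t\|\le2\text{ and }\rho_F(x)\ge R/10,\\[6pt]
0&\text{otherwise.}
\end{cases}
\]
Finally, let $X(p)$ be the convex hull of the set of all limits of $Y(y^i)$ with $y^i\to p$. Then $Y(p)\in X(p)$. By Carath\'eodory's theorem, $X$ has closed graph and compact convex values. We take $\Omega:=M$ and $p^0:=(o,x^0)$.

\begin{lemma}\label{lem:valid}
For every choice of $s$ and $g_1,\dots,g_N$, the field $X$ satisfies {\bf A2} and {\bf A3}, with Minty solution $p^*=(o,x^*(s))$.
\end{lemma}
\begin{proof}
We have $\|Y\|\le36\eps+G/2\le G$ and $d(p^0,p^*)=R$. Inequality \eqref{eq:minty} passes to limits and convex combinations, so it suffices to check it for $Y$. By Lemma~\ref{lem:model}(i), it is equivalent to
\[
L_a'(\rho_B)\,d\rho_B(Y)+L_a'(\rho_F)\,d\rho_F(Y)\ge0,
\]
where a term is zero if its distance vanishes. This is clear in the first and third cases of the definition of $Y$.

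In the second case, $d\rho_B(Y)=12\eps\langle Z(t),t/\|t\|\rangle\ge12\eps(\|t\|-1)$ and $0\le L_a'(\rho_B)\le\ell\|t\|$. So the first term is at least $-3\eps\ell$. Further, $f\le\cosh(2a\ell)\le2$ and $L_a'/L_b'=\kappa$. By \eqref{eq:margin} and \eqref{eq:kappa}, the second term is at least
\[
\frac G4\,\kappa(\rho_F)\,\frac{\tau_0}2\ge\frac{G\kappa(R)\tau_0}{80}=3\eps\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nosol}
Let $\bar p=(\bar\beta,\bar x)$ and $\bar t:=t(\bar p)$. Suppose that $\rho_F(\bar x)\ge R/8$, and that $\|\bar t\|>2$ or $k(\bar t)<N$. Then $\bar p$ is not a $(\delta,\eps)$-solution.
\end{lemma}
\begin{proof}
Every $y\in B(\bar p,2\delta)$ satisfies $\|t(y)-\bar t\|\le\eta$ and $\rho_F\ge R/8-2\delta\ge R/10$. Hence the horizontal part of $Y(y)$ is $12\eps E_{Z(t(y))}$. We claim that there is a unit vector $e\in T_oB$ with $\langle Z(t),e\rangle\ge1/4$ whenever $\|t-\bar t\|\le\eta$.

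If $\|\bar t\|>2-\eta$, take $e:=\bar t/\|\bar t\|$. Then $\langle Z(t),e\rangle\ge1-2\eta$ when $\|t\|\le2$, and $\langle Z(t),e\rangle\ge(\|\bar t\|-\eta)/(\|\bar t\|+\eta)$ when $\|t\|>2$.

Otherwise $\|t\|\le2$ and $k(\bar t)<N$. By Lemma~\ref{lem:T}(i), $T(\xi(\bar t))$ is supported on the first $N$ coordinates. By Lemma~\ref{lem:T}(ii), $\|Z(\bar t)\|\ge1/3-\eta$. Since $\|\xi(t)-\xi(\bar t)\|\le3\eta$, Lemma~\ref{lem:T}(iii) gives $\|Z(t)-Z(\bar t)\|\le\eta+0.07$. So $e:=Z(\bar t)/\|Z(\bar t)\|$ proves the claim.

It follows that $\langle v,E_e(q)\rangle\ge3\eps$ for all $q\in B(\bar p,\delta)$ and $v\in X(q)$. By Lemma~\ref{lem:model}(ii),
\[
\langle P_{q\bar p}v,E_e(\bar p)\rangle\ge3\eps-b\delta G\ge2\eps .
\]
Thus every element of $X_\delta(\bar p)$ has norm at least $2\eps$, and Proposition~\ref{pr:sol}(i) applies.
\end{proof}

The remaining step is a zero-chain argument in the manner of \cite{CDHS}.

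\begin{theorem}\label{th:lower}
Let $0\le a\le b$ and assume \eqref{eq:range2}. Let $M$ be a model with the dimensions chosen above, so that $\dim M\le\Gamma^3$, and let $\Omega=M$. For every randomized algorithm that makes at most $10^{-15}\,\Gamma$ evaluations, there is a field $X$ with closed graph and compact convex values, satisfying {\bf A2} and {\bf A3}, and a selection $Y$ of $X$, for which the algorithm returns a $(\delta,\eps)$-solution with probability at most $1/4$.
\end{theorem}
\begin{proof}
Choose all the $s_j$ and $g_j$ independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic algorithm on this random field. We may suppose that it makes exactly $Q:=\lfloor10^{-15}\Gamma\rfloor$ queries, and we count its output as query number $Q+1$. By \eqref{eq:N}, $Q+1\le N/20$.

Run the algorithm against the following modified oracle, starting with $n_0:=0$. At the $q$-th query $y=(\beta,x)$, it sets $n_q:=\max\{n_{q-1},j(x)\}$ and discloses $g_q$ and $s_1,\dots,s_{n_q}$. It then answers with the formula for $Y$, altered in three ways:
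\begin{itemize}
\item the test $\rho_F(x)\ge R/10$ is taken to be true;
\item $k(t)$ is computed using only the indices $j<q$;
\item the answer is $0$ if no index satisfies $\sigma_j(x)\ge\tau$.
\end{itemize}
By Lemmas~\ref{lem:chain}(i) and \ref{lem:T}(i), the answer is a function of the disclosed data. Hence so is the next query. The signs are disclosed one at a time up to a stopping time. Therefore, given the disclosed data, the undisclosed variables remain independent and uniform.

We bound three events in this modified run.

\emph{(a) $n_{Q+1}>N/2$.} By Lemma~\ref{lem:chain}(i), each newly disclosed sign ends the disclosure for the current query with conditional probability at least $1/2$. So $\mathbb E\,n_{Q+1}\le2(Q+1)\le N/10$, and (a) has probability at most $1/5$.

\emph{(b) For some $q\le Q+1$, we have $n_{q-1}\le N/2$ and the $q$-th query satisfies $\rho_F(x)<R/8$.} By Lemma~\ref{lem:chain}(iii), this has probability at most $Ne^{-N/16}\le1/100$.

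\emph{(c) For some $q\le Q+1$, the $q$-th query satisfies $\|t\|\le2$ and $|t_j|>\eta/\sqrt N$ for some $j\ge q$.} Given the past, $\sum_{j\ge q}t_j^2$ has mean at most $\|t\|^2/(10^9N^2)$. By Markov's inequality and a union bound, (c) has probability at most
\[
\frac N{20}\cdot\frac4{10^9N^2}\cdot\frac N{\eta^2}=\frac1{50}.
\]

With probability at least $3/4$ none of these events occurs. In that case every modified answer equals $Y(y)$, so the modified run is the true run. The output then satisfies the hypotheses of Lemma~\ref{lem:nosol} and is not a $(\delta,\eps)$-solution. The field is admissible by Lemma~\ref{lem:valid}.
\end{proof}

\begin{corollary}\label{cor:examples}
Assume $\eps\le10^{-8}G$, $\delta\le R/100$ and $2\delta\le\eps/G$. On each manifold below, in all sufficiently large dimensions, the number of evaluations that is necessary and sufficient to find a $(\delta,\eps)$-solution with probability at least $1/2$, in the worst case over closed convex $\Omega$ and fields satisfying {\bf A2} and {\bf A3}, is $\Theta\big(\chi\,(GR/(\delta\eps))^2\big)$, where:
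\begin{itemize}
\item[i)] $\chi=1$ for $\mathbb R^n$;
\item[ii)] $\chi=(1+R)^{-1}$ for $\mathbb H^n$ with curvature $-1$, and for complex hyperbolic space with curvature in $[-4,-1]$;
\item[iii)] $\chi=1+R$ for $\mathbb H^n\times\mathbb H^n$, and for the positive definite $n\times n$ matrices with the metric $\langle U,W\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}W)$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} with $(a,b)=(0,0)$, $(1,2)$ and $(0,1)$, respectively. If $M$ contains a model as a complete totally geodesic submanifold, we take this submanifold as $\Omega$. Definition~\ref{def:sol} is then intrinsic to the model, and Theorem~\ref{th:lower} applies.

Use model (I) with $a=b=0$ for (i), and with $a=b=1$ for (ii). Use model (II) with $b=1$ for $\mathbb H^n\times\mathbb H^n$. For matrices, consider the block diagonal ones whose first block is a positive diagonal matrix and whose second block is a positive definite element of $SO(N,1)$. They form a totally geodesic product of a Euclidean space and a hyperbolic space of curvature $-1/8$. This is model (I) with $a=0$ and $b^2=1/8$.
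\end{proof}

\section{Conclusions}\label{sec:con}

In the range \eqref{eq:range2}, Theorems~\ref{th:upper} and \ref{th:lower} determine, up to absolute constants, the dimension-free complexity of bounded point-to-set variational inequalities with a Minty solution under the curvature bounds $[-b^2,-a^2]$. The curvature factor splits as
\[
\frac{\zeta_b(R)}{\zeta_a(R)^2}=\frac1{\zeta_a(R)}\cdot\kappa(R).
\]
The first term is the gain from negative curvature. The second is the price of its variation, and it equals $1$ in constant curvature, where half-spaces are convex. The tethered algorithm attains this bound with one arbitrary element of the field and one projection onto $\Omega$ per iteration.

The lower bound has definite limits. It concerns the class of fields with a Minty solution, and we make no optimality claim for the monotone or pseudomonotone subclasses. It requires large dimension, and it applies to a particular manifold only when that manifold contains a model. We do not know whether the factor $\kappa(R)$ is necessary for pseudomonotone fields, or what the complexity is on $\mathbb H^n\times\mathbb R^k$ with $k\ge1$ fixed.

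\begin{thebibliography}{99}\small
\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
\bibitem{BBF} E. E. A. Batista, G. C. Bento, O. P. Ferreira. An extragradient-type algorithm for variational inequality on Hadamard manifolds. arXiv preprint, April 2018.
\bibitem{BO} R. L. Bishop, B. O'Neill. Manifolds of negative curvature. \emph{Trans. Amer. Math. Soc.} 145, 1969.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{Cartan} \'E. Cartan. \emph{Le\c{c}ons sur la g\'eom\'etrie des espaces de Riemann}. Gauthier-Villars, 1946.
\bibitem{Cris} C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
\bibitem{CB} C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. \emph{COLT}, 2023. arXiv:2306.02959.
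\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{FangChen} C. Fang, S. Chen. A projection algorithm for set-valued variational inequalities on Hadamard manifolds. \emph{Optim. Lett.} 9, 2015.
\bibitem{FPN} O. P. Ferreira, L. R. Lucambio P\'erez, S. Z. N\'emeth. Singularities of monotone vector fields and an extragradient-type algorithm. \emph{J. Global Optim.} 31, 2005.
\bibitem{GK} K. Goebel, W. A. Kirk. \emph{Topics in Metric Fixed Point Theory}. Cambridge University Press, 1990.
\bibitem{Goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13, 1977.
\bibitem{HM} L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{NeurIPS}, 2021.
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.
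\bibitem{Hu} Z. Hu, G. Wang, X. Wang, A. Wibisono, J. Abernethy, M. Tao. Extragradient type methods for Riemannian variational inequality problems. \emph{AISTATS}, 2024. arXiv:2309.14155.
\bibitem{IP} A. N. Iusem, L. R. Lucambio P\'erez. An extragradient-type algorithm for non-smooth variational inequalities. \emph{Optimization} 48, 2000.
\bibitem{JKLSZ} M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023. arXiv:2302.08300.
\bibitem{Konnov} I. V. Konnov. \emph{Combined Relaxation Methods for Variational Inequalities}. Springer, 2001.
\bibitem{KLLN} A. Krist\'aly, C. Li, G. L\'opez-Acedo, A. Nicolae. What do `convexities' imply on Hadamard manifolds? \emph{J. Optim. Theory Appl.} 170, 2016.
\bibitem{LLM} C. Li, G. L\'opez, V. Mart\'in-M\'arquez. Monotone vector fields and the proximal point algorithm on Hadamard manifolds. \emph{J. Lond. Math. Soc.} 79, 2009.
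\bibitem{LiYao} C. Li, J.-C. Yao. Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm. \emph{SIAM J. Control Optim.} 50, 2012.
\bibitem{LS} P. K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proc. Amer. Math. Soc.} 93, 1985.
\bibitem{LRLY} M. Liu, H. Rafique, Q. Lin, T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{Nemeth} S. Z. N\'emeth. Variational inequalities on Hadamard manifolds. \emph{Nonlinear Anal.} 52, 2003.
\bibitem{Sakai} T. Sakai. \emph{Riemannian Geometry}. American Mathematical Society, 1996.
\bibitem{SFJ} A. Soleymani, G. Farina, P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.
\bibitem{TangHuang} G.-J. Tang, N.-J. Huang. Korpelevich's method for variational inequality problems on Hadamard manifolds. \emph{J. Global Optim.} 54, 2012.
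\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.
\bibitem{ZhangSra} H. Zhang, S. Sra. First-order methods for geodesically convex optimization. \emph{COLT}, 2016.
\bibitem{ZCL} S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. \emph{NeurIPS}, 2015.
\end{thebibliography}
\end{document}
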